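# The Critical Width of a Nonlinear Network at Large Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A large initialization is commonly expected to put a neural network in the kernel regime. Xu and Ziyin showed, for a linear network on one-dimensional data, that this can fail at finite width, because the network must first remove its own large output. We solve this problem for two-layer nonlinear networks, including ReLU networks, on high-dimensional data. Both layers are trained, and the width $d$ is proportional to the number of samples. The outcome is governed by a critical width

$$d_c=\operatorname{tr}\big(K_{\rm NNGP}\,K_{\rm NTK}^{-1}\big).$$

At large initialization, training multiplies the squared norm of the output layer and the first-layer tangent kernel by $(1-d_c/d)_+$. To leading order, the test error is the infinite-width prediction times the same factor. Above $d_c$, the network learns by disalignment, and its test error diverges with the initialization scale. Below $d_c$, it erases its output layer, waits on a long plateau, and then fits the labels with a test error bounded uniformly in the scale. The proof rests on a matrix conservation law that emerges in high dimension for a broad class of activations.

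## 1 Introduction

A network is in the kernel regime when its neural tangent kernel (NTK) stays fixed during training (Jacot et al., 2018). Two standard routes lead there: a large width, and a large scale of the initialization or the output (Chizat et al., 2019; Woodworth et al., 2020). The second route requires the initial output to stay bounded, which an ordinary random initialization does not satisfy. Scaling up the weights also scales up the random initial function, and training has to cancel that function before the labels matter.

Xu and Ziyin (2025) solved a linear network on one-dimensional data and found that this cancellation can move the kernel. They identified three mechanisms of feature learning: alignment, disalignment and rescaling. They proposed disalignment as a reason why large initializations generalize poorly, and supported this with experiments on nonlinear networks. They also suggested that a shortage of conservation laws might rule out exact results for richer models. This leaves open which mechanism a nonlinear network uses, how far its kernel moves, and how much of the initialization survives in its predictions. We answer these questions for two-layer networks on high-dimensional data:

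- We prove that the hidden features and output weights of a nonlinear network follow the dynamics of a linear network whose data covariance is the first-layer NTK. Both quantities can move by order one in this limit.
- We compute the final output-layer norm, first-layer kernel and leading-order test error at large initialization, for every ratio of width to sample size.
- We show that disalignment and rescaling are two phases, separated by a sharp transition at $d=d_c$.
- We show that both phases fit the labels. At output scale $\alpha$, the wide phase takes time $O(\log\alpha)$ and has test error of order $\alpha^2$. The narrow phase takes time of order $\alpha^2$ and has test error $O(1)$.

Section 2 discusses earlier work. Section 3 states and interprets the theorems, and Section 4 gives the phase diagram. The proofs are in Appendix A.

## 2 Related Work

**Kernel and feature learning.** At infinite width, the trained network is kernel regression plus a remnant of the initial function (Lee et al., 2019). This remnant harms generalization (Zhang et al., 2020; Chen et al., 2024). Infinite-width phase diagrams (Luo et al., 2021) and expansions in $1/d$ (Dyer and Gur-Ari, 2020; Roberts et al., 2022) keep the dataset fixed, so they describe only $d\gg d_c$.

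**Width proportional to sample size.** Results in this regime cover linearized networks (Adlam and Pennington, 2020), a single gradient step (Ba et al., 2022), and the invariance of kernel spectra when the first layer is trained (Wang et al., 2023). Ba et al. approximate the first weight update by a rank-one matrix. We use a related approximation for the features, along the whole trajectory. For Bayesian networks, Li and Sompolinsky (2021) and Pacelli et al. (2023) derive a scalar renormalization of the kernel by methods of statistical physics. Our factor $(1-d_c/d)_+$ is a counterpart for gradient training, with a threshold that depends on the activation, the data and the learning rates. We know of no earlier derivation of this factor or of the transition at $d_c$.

**Linear networks.** Gradient flow conserves an imbalance matrix in linear networks (Arora et al., 2018; Du et al., 2018). For two-layer ReLU networks, the known exact laws give only one number per neuron (Du et al., 2018; Marcotte et al., 2023). Spectral conditions on conserved quantities yield convergence rates for linear networks (Min et al., 2021; Zhang and Peyré, 2026), and our Lemma 1 is in that spirit. Kunin et al. (2024) solve a single linear neuron and find a delayed feature-learning stage resembling our plateau. Bordelon and Pehlevan (2025) give dynamical mean-field equations for linear networks of proportional width.

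## 3 An Exactly Solvable Limit

### 3.1 Problem Setting and Solution

Consider the network

$$f(x)=\frac{\alpha}{\sqrt d}\sum_{i=1}^d u_i\,\phi(w_i^\top x),\qquad u_i(0)\sim N(0,1),\quad w_i(0)\sim N(0,I_{d_0}),\tag{1}$$

with independent initial weights. It is trained by gradient flow on $\frac12\sum_{a=1}^n(f(x_a)-y_a)^2$, with learning rate $\alpha^{-2}$ for $u$ and $\eta\alpha^{-2}$ for $w$. The factor $\alpha^{-2}$ only sets the unit of time.

The NTK parameterization is $\alpha=1$. For ReLU, a general $\alpha$ is equivalent to multiplying all initial weights by $\sqrt\alpha$. Other standard deviations $\sigma_u,\sigma_w$ and learning rates $\eta_u,\eta_w$ reduce to this form with $\eta=\eta_w\sigma_u^2/(\eta_u\sigma_w^2)$, after absorbing $\sigma_u$ into $\alpha$ and $\sigma_w$ into $\phi$.

The neural network Gaussian process (NNGP) kernel, the first-layer NTK and the full NTK at infinite width are

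$$\Sigma(x,x')=\mathbb E\,\phi(w^\top x)\phi(w^\top x'),\qquad \Theta(x,x')=\eta\,x^\top x'\,\mathbb E\,\phi'(w^\top x)\phi'(w^\top x'),\qquad K=\Sigma+\Theta .$$

The same letters denote their $n\times n$ matrices on the training set. The **critical width** is

$$d_c=\operatorname{tr}\big(\Sigma(\Sigma+\Theta)^{-1}\big).\tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Define

$$v=\frac{u}{\sqrt d},\qquad H_{ai}=\frac{\phi(w_i^\top x_a)}{\sqrt d},\qquad b=\frac{y}{\alpha\sqrt d},\qquad r=b-Hv .$$

Let $G$ be the Gram matrix of the training inputs and let $s_{ia}=\phi'(w_i^\top x_a)$. The flow reads

$$\dot v=H^\top r,\qquad \dot H_{\cdot i}=v_i\,\Theta_i(t)\,r,\qquad \Theta_i=\eta\operatorname{diag}(s_i)\,G\operatorname{diag}(s_i).\tag{3}$$

The first-layer NTK of the finite network is $\widehat\Theta(t)=\sum_i v_i^2\Theta_i(t)$. Replacing each $\Theta_i(t)$ by its initial mean gives the **linear-network system**

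$$\dot v=H^\top r,\qquad \dot H=\Theta\,r\,v^\top,\qquad r=b-Hv,\tag{4}$$

which conserves

$$D=H^\top\Theta^{-1}H-vv^\top.\tag{5}$$

We first treat (4) at infinite initialization scale, that is, at $b=0$. This needs no assumption on the size or conditioning of the data.

**Theorem 1.** *Let $\Theta\succ0$ and $0\ne\Sigma\succeq0$ be any $n\times n$ matrices. Run (4) with $b=0$, where $v(0)\sim N(0,I/d)$ and the columns of $H(0)$ are $N(0,\Sigma/d)$, all independent. Then $Hv\to0$, $|v|^2$ converges, and for $0<\epsilon<1$,*

$$\mathbb P\Big(\big|\lim_{t\to\infty}|v(t)|^2-(1-d_c/d)_+\big|>\epsilon\Big)\le\frac{36}{\epsilon^2\sqrt d}.$$

For $\phi(z)=z$, system (4) is exact. Restricting it to the range of $G$ gives $d_c=\operatorname{rank}(G)/(1+\eta)$. One-dimensional data have $d_c<1$, so the transition cannot appear in the model of Xu and Ziyin.

For nonlinear networks, we fix $\phi$, $\eta>0$ and a constant $B$, and assume the following.

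- **Activation.** The function $\phi$ is Lipschitz and not affine, and $\phi'$ is Lipschitz on each interval cut out by finitely many kinks. At a kink, $s_{ia}$ may take any value between the one-sided derivatives. Our results hold for every absolutely continuous solution.
- **Inputs.** There are $n$ training and $n$ test inputs, all unit vectors. Their joint Gram matrix $\mathbf G$ satisfies $\|\mathbf G\|\le B$, and its off-diagonal entries are at most $1-1/B$ in absolute value.
- **Labels.** The vector $y$ is a $B$-Lipschitz function of a standard Gaussian vector independent of the initial weights. It satisfies $\mathbb Ey=0$ and $\operatorname{Cov}(y)\succeq I/B$.
- **Limit.** The width $d\to\infty$, with $d_c/d\to\psi\in(0,\infty)$.

ReLU, leaky ReLU, tanh, GELU and swish are all allowed. The inputs can be deterministic and correlated. Independent uniform points on the sphere qualify with high probability when $n=O(d_0)$. The labels can come from a noisy teacher $y_a=g(\theta^\top x_a)+\varepsilon_a$, with Gaussian $\theta$ and noise and a centered Lipschitz function $g$.

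**Theorem 2 (Reduction to a linear network).** *Let $(\bar v,\bar H,\bar r)$ solve (4) from the network's own initial values $v(0),H(0)$. For fixed $\alpha\ge1$ and $T<\infty$,*

$$\sup_{t\le T}\big(|v-\bar v|+\|H-\bar H\|\big)+\int_0^T|r-\bar r|^2\,dt\longrightarrow0$$

*in probability. For each fixed $t\ge0$, also $\|\widehat\Theta(t)-|v(t)|^2\Theta\|_F/\|\Theta\|_F\to0$ in probability.*

Let $\mathcal L(t)$ be the mean squared training error, and let $\mathcal F(t)$ be the mean of $f(x)^2$ over the test inputs. For test labels of bounded mean square, the root mean squared test error is $\sqrt{\mathcal F}+O(1)$.

Let $X$ and $X_*$ have the training and test inputs as rows, and let $K_*$ be the test–train block of $K$. Set

$$V=\frac1n\,\mathbb E_w\big|\phi(X_*w)-K_*K^{-1}\phi(Xw)\big|^2.\tag{6}$$

At infinite width, the remnant of the initial function has mean square $\alpha^2V$ on the test set (Lee et al., 2019). Under our assumptions, $V$ is bounded above and away from zero.

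**Theorem 3 (Critical width).** *Let $q=(1-\psi)_+$. For each $p<1$ there are $c,C>0$, depending only on $p,\phi,\eta,B,\psi$, with the following property. For any fixed $\alpha\ge1$ and $t\ge1$, the statements below hold with probability at least $p$ for all large $d$.*

1. ***(Exact law)*** *For every $\psi$,*

$$\left|\frac{|u(t)|^2}{d}-q\right|+\left|\frac{\mathcal F(t)}{\alpha^2}-qV\right|\le C\left(\frac1\alpha+\frac1{\sqrt t}\right).\tag{7}$$

2. ***(Wide phase)*** *If $\psi<1$, then $\mathcal L(t)\le C\alpha^2e^{-ct}$.*

3. ***(Narrow phase)*** *If $\psi>1$ and $\alpha\ge C$, then*

$$\mathcal F(t)+\alpha^2\frac{|u(t)|^2}{d}\le C\big(1+\alpha^2e^{-ct}\big),\qquad \mathcal L(t)\le C\big(\alpha^2e^{-ct}+e^{-ct/\alpha^2}\big),$$

*and $\mathcal L(t)\ge c$ whenever $t\le c\alpha^2$.*

**Remark.** The constants do not depend on $\alpha$ or $t$. If instead $\alpha\to\infty$ together with $d$, at any rate, then (7) holds for arbitrary labels with $|y|^2\le Bn$.

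### 3.2 Learning by Disalignment

The normalized output $Hv$ can become small in two ways. The vector $v$ can shrink, or it can turn toward a direction that $H$ annihilates. For $\psi<1$, a fraction $q$ of $|v|^2$ survives, while $|Hv|/|v|$ falls to $O(1/\alpha)$. The layers disalign.

This cancels the initial function on the training set, but leaves mean square approximately $\alpha^2qV$ on the test set. Equation (7) thus proves, with the exact constant, the link between disalignment and poor generalization that Xu and Ziyin proposed.

### 3.3 Learning by Rescaling and Alignment

For $\psi>1$, the conservation law forbids disalignment. The proof gives $|Hv|\ge c|v|-o(1)$ at every fixed time; see (19). The network can remove its output only by rescaling, and $|v|$ falls from $1$ to $O(1/\alpha)$. This also removes the large initial function from the test set.

The labels are not yet fitted. Since $d<n$, a fixed fraction of $y$ lies outside the span of the initial features. That span must turn toward $y$, which is learning by alignment. Its rate is of order $|v|^2\asymp\alpha^{-2}$, and this causes the plateau. A narrow network therefore has to learn features, however large its initialization is.

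### 3.4 Where does the critical width come from?

For $b=0$, we have $\frac{d}{dt}|v|^2=-2|r|^2$. If the residual followed the infinite-width kernel, cancelling the initial output would lower $|u|^2$ by $d_c$ on average. The output layer starts with $|u|^2\approx d$. Theorem 3 says that this first-order estimate remains exact until the whole norm is used up, even though the kernel changes by order one on the way.

The reason is the conservation law. For $b=0$, the output layer ends as a negative eigenvector of $D$ if there is one, and at zero otherwise. At initialization, $D$ is a rank-one perturbation of a random Gram matrix, as in Baik et al. (2005) and Benaych-Georges and Nadakuditi (2011). Its negative eigenvalue reaches zero at $d=d_c$.

## 4 Phase Diagram

The table summarizes Theorem 3 for large $\alpha$.

| | Narrow, $d<d_c$ | Wide, $d>d_c$ |
|---|---|---|
| Mechanism | rescaling, then alignment | disalignment |
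| Final $\lvert u\rvert^2/d$ | $O(\alpha^{-2})$ | $1-d_c/d+O(\alpha^{-1})$ |
| Time to a small fixed training error | $\asymp\alpha^2$ | $O(\log\alpha)$ |
| Mean squared test error | $O(1)$ | $\alpha^2(1-d_c/d)V+O(\alpha)$ |

Combining Theorem 2 with (7) gives the movement of the kernel.

**Corollary 1.** *In the setting of Theorem 3,*

$$\frac{\|\widehat\Theta(t)-\widehat\Theta(0)\|_F}{\|\widehat\Theta(0)\|_F}=\min\{\psi,1\}+O\big(\alpha^{-1}+t^{-1/2}\big).$$

A large scale therefore does not freeze the kernel at any finite ratio $d/d_c$.

Appendix A.3 shows that

$$\frac{n}{1+C\eta}\le d_c\le\frac{n}{1+\eta}+1,\tag{8}$$

where $C$ depends only on $\phi$ and $B$. The layer-wise learning rates can thus select the phase.

**Corollary 2.** *Suppose $n/d\to\nu$. If $\nu\le1$, the network is in the wide phase for every $\eta$. If $\nu>1$, it is in the narrow phase for all sufficiently small $\eta$, and in the wide phase for $\eta>\nu-1$.*

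For orthonormal inputs and $z\sim N(0,1)$, definition (2) gives

$$\frac{d_c}{n}\longrightarrow\frac{\operatorname{Var}\phi(z)}{\operatorname{Var}\phi(z)+\eta\,\mathbb E\phi'(z)^2}.$$

For ReLU with $\eta=1$, this is $(\pi-1)/(2\pi-1)\approx0.405$. At the transition, the network has at least of order $n^2$ parameters, so both phases are heavily overparameterized.

## 5 Conclusion

One number, $\operatorname{tr}(K_{\rm NNGP}K_{\rm NTK}^{-1})$, decides how a two-layer network removes a large initialization and how much of it remains in the predictions. The conservation law behind this result need not hold exactly in the nonlinear network. It is enough that it holds in the high-dimensional limit.

Our nonlinear results are limited to gradient flow, one hidden layer, and an input dimension at least proportional to $n$. They also take the width to infinity before the training time. Theorem 1 has no restriction on the data, which suggests that the same law may hold for nonlinear networks with $n\gg d_0$. That case and deeper networks remain open.

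## A Theoretical Details

### A.1 Consequences of the Conservation Law

Write $v_0=v(0)$ and $H_0=H(0)$. Both (3) and (4) give $\dot r=-(HH^\top+\widehat\Theta)r$, where $\widehat\Theta=|v|^2\Theta$ for (4). Hence $|r|$ is nonincreasing. Since $b=r+Hv$,

$$\frac{d}{dt}|v|^2=2\langle r,Hv\rangle=|b|^2-|r|^2-|Hv|^2.\tag{9}$$

Integrating gives

$$|v(t)|^2\le|v_0|^2+t|b|^2,\qquad |r(t)|^2\le|v_0|^2/t+|b|^2.\tag{10}$$

In particular, solutions extend to all times.

For system (4), put $A=\Theta^{-1/2}H$ and $M=H_0^\top\Theta^{-1}H_0$. Then

$$\frac d{dt}A^\top A=vr^\top H+H^\top rv^\top=\frac d{dt}vv^\top,$$

so $D=M-v_0v_0^\top$ at all times. This matrix has at most one negative eigenvalue. Let $\lambda=\max\{0,-\lambda_{\min}(D)\}$. For $\omega>0$,

$$\lambda>\omega\iff v_0^\top(M+\omega)^{-1}v_0>1.\tag{11}$$

**Lemma 1.** *Along (4), $\lambda\le|v|^2\le\lambda+|Av|$. If $\lambda>0$, define*

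$$v_\infty=\sqrt\lambda\,\frac{(M+\lambda)^{-1}v_0}{|(M+\lambda)^{-1}v_0|}.$$

*Then $|v-v_\infty|\le|Av|/\sqrt\lambda$ and $|Av_\infty|\le|Av|$.*

*Proof.* The lower bound follows from $D+vv^\top\succeq0$. The upper bound follows from $|v|^4=|Av|^2-v^\top Dv\le|Av|^2+\lambda|v|^2$.

Suppose $\lambda>0$. The unit vector $e=v_\infty/\sqrt\lambda$ satisfies $De=-\lambda e$. Write $v=\rho e+\zeta$ with $\zeta\perp e$. Then $\rho^2=\lambda+|Ae|^2$. Since $\rho(0)>0$, continuity gives $0\le\rho-\sqrt\lambda\le|Ae|$. Using $\zeta^\top D\zeta\ge0$,

$$|Av|^2\ge-\lambda\rho^2+(\rho^2+|\zeta|^2)^2\ge\lambda\big(|Ae|^2+2|\zeta|^2\big).$$

Both remaining claims follow. ∎

### A.2 Proof of Theorem 1

By (10) and Lemma 1, $Hv\to0$ and $|v|^2\to\lambda$. We estimate $\lambda$ by the leave-one-out method of Silverstein and Bai (1995). In this proof, $\psi=d_c/d$ and $q=(1-\psi)_+$.

Let $c_a$ be the eigenvalues of $\Theta^{-1/2}\Sigma\Theta^{-1/2}$, and let $t_a=c_a/(1+c_a)$. Then $\sum_at_a=d_c$, and $M=d^{-1}\sum_ac_ag_ag_a^\top$ with independent $g_a\sim N(0,I_d)$. Fix $\omega>0$. Let $R=(M+\omega)^{-1}$, and let $R_a$ be the same matrix with the $a$-th term of $M$ removed. Put

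$$m=\operatorname{tr}R/d,\qquad k_a=g_a^\top R_ag_a/d,\qquad k_0=v_0^\top Rv_0.$$

The trace of $(M+\omega)R=I$ and the Sherman–Morrison formula give

$$1=\omega m+\frac1d\sum_{a=1}^n\frac{c_ak_a}{1+c_ak_a}.$$

For $k\ge0$, we have

$$t_a\min\{k,1\}\le\frac{c_ak}{1+c_ak}\le t_a\max\{k,1\}.\tag{12}$$

The variance formula for Gaussian quadratic forms and $|\operatorname{tr}R_a-\operatorname{tr}R|\le1/\omega$ give $\mathbb E|k_a-m|\le3/(\omega\sqrt d)$, also for $a=0$. Thus

$$Z=|k_0-m|+d_c^{-1}\sum_{a=1}^nt_a|k_a-m|\qquad\text{satisfies}\qquad\mathbb EZ\le\frac6{\omega\sqrt d}.$$

By (11) and (12), $\lambda>\omega$ implies $1\ge(\omega+\psi)(1-Z)$, and $\lambda\le\omega$ implies $1\le(\omega+\psi)(1+Z)$.

Take $\omega=q+\epsilon$. Then $\lambda>\omega$ forces $Z\ge\epsilon/2$, which has probability at most $12/(\epsilon^2\sqrt d)$. The lower deviation is possible only if $q>\epsilon$. In that case take $\omega=q-\epsilon/2$. Then $\lambda\le\omega$ forces $Z\ge\epsilon/2$, which has probability at most $24/(\epsilon^2\sqrt d)$. ∎

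### A.3 Proof of Theorem 2

The individual matrices $\Theta_i$ are not close to $\Theta$. We show that their fluctuations have little effect on Gaussian vectors, and then that $\bar v$ and $\bar r$ are dominated by Gaussian vectors in every seminorm.

Bold matrices include both training and test indices. Vectors in $\mathbb R^n$ are padded with zeros when needed. Let $z_i,s_i\in\mathbb R^{2n}$ be the preactivations and slopes of neuron $i$. For almost every time,

$$\dot z_i=\eta\sqrt d\,v_i\,\mathbf G(s_i\circ r),\qquad \dot{\mathbf H}_{\cdot i}=v_i\mathbf\Theta_i(t)r.$$

The chain rule remains valid at kinks, because $\dot z_{ia}=0$ at almost every time at which $z_{ia}$ is at a kink. We extend (4) by $\dot{\bar{\mathbf H}}=\mathbf\Theta\bar r\bar v^\top$ and prove the theorem with $\mathbf H$ in place of $H$. Constants $C_T$ may depend on $T$, but not on $\alpha\ge1$ or $d$.

**Step 1: Initialization.** Let $\phi_j$ be the normalized Hermite coefficients of $\phi$. A tilde means that $\phi$ is replaced by $\phi-\phi_0$. Then

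$$\mathbf\Sigma=\phi_0^2\mathbf 1\mathbf 1^\top+\tilde{\mathbf\Sigma},\qquad \tilde{\mathbf\Sigma}=\sum_{j\ge1}\phi_j^2\mathbf G^{\circ j},\qquad \mathbf\Theta=\eta\sum_{j\ge1}j\phi_j^2\mathbf G^{\circ j}.$$

Infinitely many $\phi_j$ are nonzero, since $\phi$ is Lipschitz and not affine. The off-diagonal absolute row sums of $\mathbf G^{\circ j}$ are at most $B^2(1-1/B)^{j-2}$, so $\mathbf G^{\circ j}\succeq I/2$ for large $j$. Also $\|\mathbf\Theta_i(t)\|\le C\eta$ always. Therefore

$$cI\preceq\tilde{\mathbf\Sigma}\preceq\mathbf\Theta/\eta\preceq CI.\tag{13}$$

This gives (8), and hence $n\asymp d$.

Let $\Delta_i$ consist of the training columns of $\mathbf\Theta_i(0)-\mathbf\Theta$. Put $\Gamma_{ij}=\operatorname{tr}(\Delta_i^\top\Delta_j)/d$ and $h=d^{-1/3}$. The following three statements about the first layer hold with probability tending to one.

- (a) $\|\tilde{\mathbf H}(0)\|\le C$.
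- (b) At most $d^{1.8}$ of the numbers $z_{ia}(0)$ lie within $h$ of a kink.
- (c) $\|\Gamma\|_F^2\le d^{1.8}$.

For unit vectors $\xi,\zeta$, the form $\xi^\top\tilde{\mathbf H}(0)\zeta$ is a centered $C/\sqrt d$-Lipschitz function of the weights. Gaussian concentration and a net argument give (a). The expected count in (b) is $O(d^{5/3})$, so (b) follows from Markov's inequality.

For (c), take $i\ne j$ and condition on $w_j$. Then $\Gamma_{ij}$ is the centered version of $s_i^\top Qs_i/d$, where $Q=\eta\,\mathbf G\circ\Delta_j$ and $\Delta_j$ is padded with zero columns. We have $\|Q\|\le C$, because $\mathbf G$ is positive semidefinite with unit diagonal. Replace $\phi'$ by a bounded $C/h$-Lipschitz function that agrees with it farther than $h$ from the kinks. This changes the form by $O(h)$ in mean square. By the Gaussian Poincaré inequality, the new form has variance $O(1/(h^2d))$. Thus $\mathbb E\Gamma_{ij}^2=O(d^{-1/3})$. Since $\Gamma_{ii}\le C$, Markov's inequality gives (c).

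Now condition on a first layer satisfying (a)–(c). Then $\|H_0\|_F^2\le Cd$, so the event

$$\Omega=\{|v_0|\le2,\quad \alpha|b|+|H_0v_0|\le C\}$$

has probability as close to one as we wish when $C$ and $d$ are large. On $\Omega$, the vectors $v,r,\bar v,\bar r$ have norm at most $C_T$ on $[0,T]$.

**Step 2: The error term.** Let $\mathcal E(t)$ be the matrix with columns $\bar v_i(\mathbf\Theta_i(t)-\mathbf\Theta)\bar r$. On $\Omega$, we have $\sum_i|z_i(t)-z_i(0)|^2\le C_Td$. Outside the entries counted in (b),

$$|s_{ia}(t)-s_{ia}(0)|\le C|z_{ia}(t)-z_{ia}(0)|/h.$$

Writing $\delta s_i=s_i(t)-s_i(0)$, we obtain

$$\sum_i|\delta s_i|^2\le C_Td^{1.8}.\tag{14}$$

For any $\xi\in\mathbb R^n$,

$$(\mathbf\Theta_i(t)-\mathbf\Theta_i(0))\xi=\eta\,\delta s_i\circ\mathbf G(s_i(0)\circ\xi)+\eta\,s_i(t)\circ\mathbf G(\delta s_i\circ\xi).$$

Bounding this part of $\mathcal E$ in Frobenius norm gives $\|\mathcal E(t)\|\le C_T\|\bar v\|_\infty\,\mathcal N_0(\bar r)$, where

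$$\mathcal N_0(\xi)=\big\|[\Delta_1\xi,\dots,\Delta_d\xi]\big\|+d^{0.9}\Big(\|\xi\|_\infty+\max_i\|\mathbf G(s_i(0)\circ\xi)\|_\infty\Big).$$

This norm depends only on the initial first layer.

Let $g\sim N(0,I/d)$, in the dimension required. The variable $\langle\Delta_ig,\Delta_jg\rangle$ has mean $\Gamma_{ij}$ and variance $O(1/d)$. Hence

$$\mathbb E\big\|[\Delta_1g,\dots,\Delta_dg]\big\|^4\le\sum_{i,j}\mathbb E\langle\Delta_ig,\Delta_jg\rangle^2\le Cd^{1.8}.$$

Together with the usual bound on Gaussian maxima, this yields

$$\|\mathcal N_0(g)\|_{L^2}\le Cd^{0.45},\qquad \big\|\,\|g\|_\infty\big\|_{L^2}\le C\sqrt{(\log d)/d}.\tag{15}$$

**Step 3: Gaussian domination.** For a random vector $\xi$, define

$$[\xi]=\sup_{\mathcal N}\frac{\|\mathcal N(\xi)1_\Omega\|_{L^2}}{\|\mathcal N(g)\|_{L^2}},$$

where $\mathcal N$ ranges over nonzero deterministic seminorms. This quantity satisfies the triangle inequality, and $[\xi]\le\sqrt d\,\sup_\Omega|\xi|$. We need three further properties.

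- For a deterministic matrix $Q$, $[Q\xi]\le\|Q\|[\xi]$. Indeed, when $\|Q\|\le1$, adding an independent centered Gaussian to $Qg$ produces a copy of $g$, and Jensen's inequality applies.
- For any random scalar $\chi$, however it depends on $\xi$, $[\chi\xi]\le\sup_\Omega|\chi|\,[\xi]$.
- We have $[v_0]\le1$ and $[b]\le\pi B/2$.

The bound on $[b]$ follows from the inequality of Pisier (1986). It states that for a Lipschitz map $F$, a convex function $\Psi$ and independent standard Gaussians $g_1,g_2$,

$$\mathbb E\Psi\big(F(g_1)-\mathbb EF\big)\le\mathbb E\Psi\big(\tfrac\pi2DF(g_1)g_2\big).$$

Since $\bar H(t)=H_0+\int_0^t\Theta\bar r\bar v^\top$, system (4) can be written as

$$\bar r=j_1-H_0\bar v,\qquad \dot{\bar v}=-H_0^\top H_0\bar v+H_0^\top j_1+j_2,$$

where

$$j_1(t)=b-\int_0^t\langle\bar v(\tau),\bar v(t)\rangle\,\Theta\bar r(\tau)\,d\tau,\qquad j_2(t)=\int_0^t\langle\Theta\bar r(\tau),\bar r(t)\rangle\,\bar v(\tau)\,d\tau.$$

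The inner products are bounded on $\Omega$. With $\Phi(t)=1+\int_0^t([\bar v]+[\bar r])$, it follows that $[j_1(t)]+[j_2(t)]\le C_T\Phi(t)$.

Let $U(t)=e^{-tH_0^\top H_0}$. Duhamel's formula gives

$$\bar v(t)=U(t)v_0+\int_0^tU(t-\tau)\big(H_0^\top j_1(\tau)+j_2(\tau)\big)\,d\tau.$$

We have $\|U(t)\|\le1$ and $\|H_0U(t)\|\le t^{-1/2}$. By (a), all singular values of $H_0$ except the largest are bounded. Therefore

$$\|H_0U(t)H_0^\top\|\le C+\|H_0\|^2e^{-t\|H_0\|^2},$$

whose integral over $[0,T]$ is at most $CT+1$. Apply $[\cdot]$ to Duhamel's formula and to its product with $H_0$. This gives

$$[\bar v(t)]\le C_T\Phi(t),\qquad [\bar r(t)]\le t^{-1/2}+C_T\Phi(t).$$

By Grönwall's inequality,

$$\sup_{t\le T}[\bar v(t)]+\int_0^T[\bar r(t)]\,dt\le C_T.\tag{16}$$

Cauchy–Schwarz and (15) now give

$$\mathbb E\Big[1_\Omega\int_0^T\|\bar v\|_\infty\,\mathcal N_0(\bar r)\,dt\Big]\le C_T\,d^{-0.05}\sqrt{\log d}.$$

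Thus $\int_0^T\|\mathcal E\|\,dt\to0$ in probability on $\Omega$, uniformly over solutions of the network's flow.

**Step 4: Stability.** Write $\delta v=v-\bar v$, and similarly for the other variables. For later use, allow the two systems to have labels that differ by $\delta b$. Then

$$\delta r=\delta b-H\delta v-\delta H\bar v,\qquad \frac d{dt}\delta v=H^\top\delta r+\delta H^\top\bar r.$$

Consequently,

$$\frac12\frac d{dt}|\delta v|^2=-|\delta r|^2+\langle\delta b-\delta H\bar v,\delta r\rangle+\langle\delta H\,\delta v,\bar r\rangle.$$

This identity does not involve $\|H\|$, which is large when $\phi_0\ne0$.

The $i$-th column of $\frac d{dt}\delta\mathbf H-\mathcal E$ is $\mathbf\Theta_i(t)(v_ir-\bar v_i\bar r)$. The Frobenius norm of this matrix is therefore at most $C_T(|\delta v|+|\delta r|)$. Also $\|\delta\mathbf H\|\le C_T$. With $Y=|\delta v|^2+\|\delta\mathbf H\|^2$, Young's inequality gives

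$$\dot Y+|\delta r|^2\le C_T\big(Y+|\delta b|^2+\|\mathcal E\|\big).\tag{17}$$

For $\delta b=0$, Grönwall's inequality proves the first claim.

For the kernel, replacing $v$ by $\bar v$ changes $d^{-1/2}\|\sum_iv_i^2(\Theta_i(t)-\Theta)\|_F$ by at most $C_T|\delta v|$. By (c) and (14),

$$d^{-1/2}\Big\|\sum_i\bar v_i^2(\Theta_i(t)-\Theta)\Big\|_F\le\Big(\sum_i\bar v_i^4\Big)^{1/2}\big(\|\Gamma\|^{1/2}+C_Td^{0.4}\big)\le C_Td^{0.45}\|\bar v\|_\infty.$$

This tends to zero in probability by (15) and (16). Finally, $\|\Theta\|_F\asymp\sqrt d$ by (13). ∎

### A.4 Proof of Theorem 3

We work on the events of A.3, with horizon $T=t+\alpha^2+1$. The symbol $o(1)$ denotes convergence to zero in probability at fixed $\alpha$ and $t$. Such terms can be absorbed into any of the claimed bounds. Constants without a subscript do not depend on $\alpha$ or $t$.

With $H_*$ the test rows of $\mathbf H$, we have

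$$\mathcal L=\alpha^2\tfrac dn|r|^2,\qquad \mathcal F=\alpha^2\tfrac dn|H_*v|^2.$$

Both residual norms are nonincreasing, so Theorem 2 implies

$$|\bar r(t+1)|-o(1)\le|r(t)|\le|\bar r(t-1)|+o(1).$$

It therefore suffices to prove the bounds on $\mathcal L$ for system (4).

**Step 1: Random matrix estimates.** We use the following theorem of Bai and Zhou (2008).

> Let $a_1,\dots,a_d\in\mathbb R^N$ be i.i.d. and centered, with covariance $S$ of bounded norm. Suppose that $N/d$ converges in $(0,\infty)$, that the spectral distribution of $S$ converges, and that $\operatorname{Var}(a_1^\top Qa_1)=o(d^2)$ for deterministic $Q$ of bounded norm. Then the spectral distribution of the Gram matrix $(a_i^\top a_j/d)$ converges in probability to the same generalized Marchenko–Pastur law as for Gaussian vectors. In particular, for $\omega>0$, the normalized trace of its resolvent at $-\omega$ is $m+o(1)$, where $m>0$ solves
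> $$\omega m+\frac1d\operatorname{tr}\big[mS(I+mS)^{-1}\big]=1.$$

Let $\varphi=\phi(Xw)-\phi_0\mathbf 1$ and $\varphi_*=\phi(X_*w)-\phi_0\mathbf 1$. Define

$$a=\Theta^{-1/2}\varphi,\qquad a_\perp=\varphi_*-\Theta_*\Theta^{-1}\varphi,\qquad H_\perp=H_*(0)-\Theta_*\Theta^{-1}H_0.$$

For $0\le\kappa\le1$, apply the theorem to the vector $(a,\sqrt\kappa\,a_\perp)$, and call its covariance $S_\kappa$. Its Gram matrix is $\tilde M+\kappa\tilde H_\perp^\top\tilde H_\perp$. The vector is a $C$-Lipschitz function of $w$, so the Poincaré inequality bounds the required variance by $Cd$. By passing to subsequences, we may assume that $n/d$ converges and that the spectral distributions of $S_\kappa$ converge for all rational $\kappa$. Our constants do not depend on the subsequence.

Write the equation for $m$ as $F(m,\omega,\kappa)=1$. Centering changes $M$ by rank at most two and $d_c$ by at most one. At $\kappa=0$, inequality (12) gives

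$$\min\{m,1\}\,(\omega+\psi+o(1))\le1\le\max\{m,1\}\,(\omega+\psi+o(1)).$$

Since $v_0$ is independent of $M$, we have $v_0^\top(M+\omega)^{-1}v_0=m+o(1)$. Equation (11) then shows that $\lambda=q+o(1)$.

By (a), $\|H_*(0)-H_0\|\le C$, because the means cancel. Conservation of $D$ gives $|A(0)\xi|^2\le|\bar A(t)\xi|^2+4|\xi|^2$. Hence, for every $\xi$,

$$|H_\perp\xi|\le C\big(|\xi|+|\bar H(t)\xi|\big),\qquad \bar H_*(t)=H_\perp+\Theta_*\Theta^{-1}\bar H(t).\tag{18}$$

The identity follows by differentiating both sides.

**Lemma 2.** *If $\psi<1$, then $|H_\perp v_\infty|^2=q\,nV/d+o(1)$.*

*Proof.* By (18) at time zero, $H_\perp(M+\omega)^{-1}$ is bounded and Lipschitz in $\omega\in[q/2,2]$. It differs by bounded rank from the bounded matrix $\tilde H_\perp(\tilde M+\omega)^{-1}$. We may therefore replace $\lambda$ by $q$, use concentration of quadratic forms in $v_0$, and then center. This gives

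$$|H_\perp v_\infty|^2=q\,\frac{\|\tilde H_\perp(\tilde M+q)^{-1}\|_F^2}{\|(\tilde M+q)^{-1}\|_F^2}+o(1)=q\,\frac{\partial_\kappa\hat m}{\partial_\omega\hat m}(q,0)+o(1),$$

where $\hat m(\omega,\kappa)=d^{-1}\operatorname{tr}(\tilde M+\kappa\tilde H_\perp^\top\tilde H_\perp+\omega)^{-1}$.

Both $\hat m$ and $m$ have bounded second derivatives on $[q/2,2]\times[0,1]$. For $m$, this holds because $\partial_mF\ge\omega$ and $S_\kappa$ has the same eigenvalues as $S_1^{1/2}\operatorname{diag}(I,\kappa I)S_1^{1/2}$. Since $\hat m-m\to0$ on a dense set, its first derivatives also tend to zero. At $(q,0)$ we have $m\to1$, so implicit differentiation shows that the ratio above equals $\partial_\kappa F(1,q,0)+o(1)$.

Put $S=\mathbb E\,aa^\top$, $R=\mathbb E\,a_\perp a^\top$ and $Q=\mathbb E\,a_\perp a_\perp^\top$. Taking a Schur complement,

$$\log\det(I+mS_\kappa)=\log\det(I+mS)+\log\det\big(I+\kappa[mQ-m^2R(I+mS)^{-1}R^\top]\big).$$

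Apply $m\,\partial_m\partial_\kappa$ at $m=1$, $\kappa=0$. The result is

$$d\cdot\partial_\kappa F(1,q,0)=\mathbb E\big|a_\perp-R(I+S)^{-1}a\big|^2=\mathbb E\big|\varphi_*-\tilde K_*\tilde K^{-1}\varphi\big|^2.$$

The last equality uses $R(I+S)^{-1}a=(\tilde\Sigma_*-\Theta_*\Theta^{-1}\tilde\Sigma)\tilde K^{-1}\varphi$.

It remains to undo the centering. Let $N=[-K_*K^{-1},\,I]$, so that $nV=\operatorname{tr}(N\tilde{\mathbf\Sigma}N^\top)+\phi_0^2|N\mathbf 1|^2$. By Sherman–Morrison and (13), $N-\tilde N$ has rank at most one and bounded norm, and

$$N\mathbf 1=\frac{\tilde N\mathbf 1}{1+\phi_0^2\,\mathbf 1^\top\tilde K^{-1}\mathbf 1}.$$

Thus $nV=\operatorname{tr}(\tilde N\tilde{\mathbf\Sigma}\tilde N^\top)+O(1)$, as required. With (13), this also shows $c\le V\le C$ for every $\psi$. ∎

**Step 2: Parts 1 and 2.** Let $\varepsilon=\alpha^{-1}+t^{-1/2}$. By (10), $|Hv|+|\bar H\bar v|\le C\varepsilon$. Lemma 1 and Theorem 2 give $|v|^2=q+O(\varepsilon)$. Theorem 2 also gives $|\bar Hv|\le C\varepsilon$, and then (18) gives

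$$|H_*v-H_\perp v|\le C\varepsilon.$$

If $\psi\ge1$, then $|v|^2\le C\varepsilon$, so (18) yields $|H_*v|^2\le C\varepsilon$. If $\psi<1$, then (18) and Lemma 1 yield

$$|H_\perp(v-v_\infty)|\le C\big(|v-v_\infty|+|\bar Hv|+|\bar Hv_\infty|\big)\le C\varepsilon,$$

and Lemma 2 completes the proof of (7).

For part 2, use $|\bar v|^2\ge\lambda\ge q/2$ and $\Theta\succeq cI$. These give $|\bar r(t)|\le Ce^{-ct}$.

For the Remark, run (4) with zero labels. Then $|\delta b|\to0$ in (17), so the conclusions of Theorem 2 still hold and the proof of (7) is unchanged.

**Step 3: Collapse of the output layer.** From now on, let $\psi>1$. We have $\lim n/d\ge\psi$ and $\mathbb E\,aa^\top\succeq cI$. Comparison with a standard Wishart matrix shows that the limiting spectral law of $M$ is supported in $[\omega_0,\infty)$, where $\omega_0=c(\sqrt\psi-1)^2$. Letting $\omega\downarrow0$ in Step 1 shows that its inverse first moment is at most $1/\psi$.

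Let $P$ project onto the eigenspaces of $M$ with eigenvalues below $\omega_0/2$, and set $M_+=M+\omega_0P$. Then $\operatorname{rank}P=o(d)$, $M_+\succeq(\omega_0/2)I$, and $v_0^\top M_+^{-1}v_0\le1/\psi+o(1)$. By Cauchy–Schwarz, $D+\omega_0P=M_+-v_0v_0^\top\succeq cI$. Since $\bar A^\top\bar A\succeq D$,

$$|\bar H(\tau)\xi|^2\ge c|\xi|^2-C|P\xi|^2\qquad\text{for all }\tau,\xi.\tag{19}$$

Apply (16) to the seminorm $|P\,\cdot|$. It gives $|P\bar v(\tau)|=o(1)$ for each $\tau$, and $\int_0^T|P\bar v|^2=o(1)$.

Insert (19) into (9) and use Grönwall's inequality to bound $|\bar v|$. Equation (9) also gives $|\bar r(\tau+1)|^2\le|\bar v(\tau)|^2+|b|^2$. Together these yield

$$|\bar v(\tau)|+|\bar r(\tau)|\le C\big(e^{-c\tau}+\alpha^{-1}\big),\qquad\tau\le T.\tag{20}$$

By (18), $|H_*v|\le C(|v|+|Hv|)+o(1)$. This proves the first bound of part 3.

**Step 4: The plateau.** Put $J(\tau)=\bar H(\tau)-H_0$ and $\ell(\tau)=\int_0^\tau|\bar v||\bar r|$. Then $\|J\|\le C\ell$, and $\ell(\alpha^2)\le C$ by (20).

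Let $\Pi$ project onto the orthogonal complement of the range of $H_0$, and let $H_\circ=H_0(I-\mathbf 1\mathbf 1^\top/d)$. We have $\operatorname{rank}\Pi\ge cd$. By (a), (13) and Gaussian concentration, $\|H_\circ\|\le C$ and $\|H_\circ\|_F^2\ge cd$ with probability tending to one. The label assumption therefore gives

$$|\Pi b|\ge c/\alpha,\qquad |H_\circ^\top b|\ge c/\alpha,\qquad |H_0^\top b|\le C/\alpha,\tag{21}$$

with probability as close to one as we wish. The first two bounds follow from Gaussian concentration, and the third from Markov's inequality.

Let $r^0$ be the residual of (4) with zero labels and the same initialization. It is independent of $y$. The derivation of (17) applies to two copies of (4), with $\mathcal E=0$. It gives $\int_0^{T_1}|\bar r-r^0|^2\le C_{T_1}\alpha^{-2}$ for any fixed $T_1$.

Take $\xi\in\{b,\Pi b\}$. Independence gives $\int_0^{T_1}|\langle\Theta r^0,\xi\rangle|=o(1)$. Split $J(\tau)^\top\xi=\int_0^\tau\langle\Theta\bar r,\xi\rangle\bar v$ at time $T_1$, and use (20) after that time. We obtain

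$$\alpha|J(\tau)^\top\xi|\le C_{T_1}/\alpha+Ce^{-cT_1}+C\tau/\alpha^2+o(1).$$

Fix a sufficiently small constant $\beta>0$. Choose $T_1$ large, then $c_1\le1$ small, and then $\alpha$ large. With $t_1=c_1\alpha^2$, this gives

$$|J(\tau)^\top\xi|\le\beta/\alpha\quad(\tau\le t_1),\qquad |\bar v(\tau)|\le C/\alpha\quad(t_1/2\le\tau\le t_1).\tag{22}$$

The constant $C$ does not depend on $\beta$. Since $\Pi H_0=0$,

$$\langle\Pi b,\bar r(t_1)\rangle=|\Pi b|^2-\langle J(t_1)^\top\Pi b,\bar v(t_1)\rangle\ge(c-C\beta)/\alpha^2.$$

Hence $|\bar r(t_1)|\ge c/\alpha$, which proves the lower bound on $\mathcal L$.

**Step 5: Fitting the labels.** Let $\zeta=\theta H_\circ^\top b$ for a small constant $\theta>0$, and note that $H_0\zeta=H_\circ\zeta$. By (21) and (22), for $\tau\le t_1$,

$$|b-\bar H(\tau)\zeta|^2\le|b|^2-(c\theta-C\beta\theta-C\theta^2)/\alpha^2\le|b|^2-c/\alpha^2.$$

Moreover,

$$\frac d{d\tau}|\bar v-\zeta|^2=2\langle\bar r,\,b-\bar H\zeta-\bar r\rangle\le|b-\bar H\zeta|^2-|\bar r|^2.$$

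Integrate over $[t_1/2,t_1]$, where $|\bar v-\zeta|\le C/\alpha$. For large $\alpha$, monotonicity of $|\bar r|$ then gives

$$|\bar r(\tau)|^2\le|b|^2-c/\alpha^2\qquad\text{for all }\tau\ge t_1.$$

At these times, $\langle b,\bar H\bar v\rangle\ge c/\alpha^2$. By (21), $|\bar H^\top b|\le C(1+\ell)/\alpha$. Therefore $|\bar v|\ge c/(\alpha(1+\ell))$, and

$$-\frac d{d\tau}|\bar r|\ge c|\bar v|^2|\bar r|\ge\frac c\alpha\,\frac d{d\tau}\log(1+\ell).$$

Since $|\bar r(t_1)|\le C/\alpha$ and $\ell(t_1)\le C$, it follows that $\ell\le C$ at all times. Thus $|\bar v|\ge c/\alpha$ after $t_1$, and

$$|\bar r(\tau)|\le\frac C\alpha\,e^{-c(\tau-t_1)/\alpha^2},\qquad\tau\ge t_1.$$

Together with (20) for $\tau\le t_1$, this proves the upper bound on $\mathcal L$ and completes the proof of Theorem 3. ∎
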